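# Roughness leakage in kernel-based functional principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the derivatives of a smooth first principal component, in $L^2$ on an interior interval, when rough trajectories are smoothed before the principal component analysis. For trajectories with Hölder index $1/2$ in fourth mean, the best worst-case rate for the first derivative is $n^{-1/3}$ for the kernel-based estimate with a vanishing bandwidth, and $n^{-3/8}$ over all non-random positive linear smoothers. In the worst case, the former is inconsistent for the second derivative and the latter are inconsistent for the third. The examples are Gaussian and their first component is a polynomial. Applying the kernel after the analysis attains the minimax rate $n^{-2/(2m+3)}$ for the $m$th derivative of a component with $m+2$ bounded derivatives. Matching bounds are given for every Hölder index in $(0,1)$.

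*MSC:* primary 62H25; 62G20

*Keywords:* Functional principal components; Kernel methods; Derivative estimation; Positive operators; Lower bounds

## 1. Introduction

The principal components of a sample of curves are interpreted through their shape: where they increase, where they peak and where they bend. The empirical eigenfunctions of Dauxois et al. (1982) converge at the root-$n$ rate in $L^2$, but they are as rough as the data. For this reason, Rice and Silverman (1991) and Silverman (1996) introduced penalized versions. Pezzulli and Silverman (1993) examined whether a penalty lowers the mean square error.

Boente and Fraiman (2000) proposed to convolve each trajectory with a nonnegative kernel and then carry out the principal component analysis (PCA). They obtained strong rates and a root-$n$ limit law in $L^2$. They also showed that, for a fixed sample and bandwidth, the estimates inherit the continuity or Lipschitz continuity of the kernel. They mentioned the alternative of smoothing the empirical eigenfunctions, with the objection that it destroys orthogonality.

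It is natural to try to combine their regularity and convergence results. If the true component is smooth, do the derivatives of the estimate converge, and how fast? In this paper we show that there is a sharp limit to such an improvement. For trajectories with Hölder index $1/2$, which corresponds to condition (18) of Boente and Fraiman, the best worst-case rates are as follows. The first eigenvalue is assumed separated, and its eigenfunction has two more bounded derivatives than the one being estimated.

| Method | First derivative | Second derivative | Third derivative |
|---|---|---|---|
| Kernel-based estimate, any bandwidth tending to zero, even a data-driven one | $n^{-1/3}$ | inconsistent | inconsistent |
| Any non-random positive linear smoother, then PCA | $n^{-3/8}$ | $n^{-1/8}$ | inconsistent |
| PCA, then kernel smoothing (minimax) | $n^{-2/5}$ | $n^{-2/7}$ | $n^{-2/9}$ |

The lower bounds in the first two rows are the main results. They hold for fixed Gaussian processes whose first component is a polynomial, so further smoothness of that component does not help. The reason is that smoothing the trajectories also destroys the orthogonality of the components. The PCA restores it by adding to the smooth component a small multiple of the others, which may be rough. A positive smoother cannot remove roughness without losing orthogonality.

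Earlier rates for smoothed eigenfunctions mostly concern the $L^2$ norm (Hall et al., 2006; Bourarach et al., 2026) or the uniform norm (Holzmann and Wilk, 2026). Results involving derivatives, such as those of Dai et al. (2018) and Holzmann and Wilk (2026), assume a differentiable covariance. All components are then smooth, which excludes our examples. The closest work is that of Berger and Holzmann (2025), who found near-optimal uniform rates for derivatives of the *mean* of rough processes. The exponent in the last row agrees with theirs. For the mean, however, smoothing and averaging commute, so the first two rows have no counterpart there.

We use two classical devices: Korovkin's (1960) test functions $1,t,t^2$ for positive operators, and the Weierstrass function (Hardy, 1916). The usual saturation of nonnegative kernels at bias $h^2$ does not explain the table, since the last row is attained with such a kernel.

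Section 2 gives the notation. Section 3 contains two lemmas, from which the lower bounds are derived in Section 4.1. Matching upper bounds are obtained in Section 4.2.

## 2. Notation and background

Let $X_1,\dots,X_n$, $n\ge3$, be independent copies of a zero mean process $X$ on $[0,1]$ with continuous trajectories. Its covariance function is $\gamma$, and its covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and first unit eigenfunction $\phi$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$.

Fix $0<H<1$, an integer $m\ge1$ and a compact interval $J\subset(0,1)$ of positive length. Put
$$\|f\|_m^2=\sum_{k=0}^m\int_J\big(f^{(k)}\big)^2,\qquad d_m(f,g)=\min\{\|f-g\|_m,\|f+g\|_m\}.$$
Norms involving $f^{(m)}$ are infinite if $f$ has no square integrable weak $m$th derivative on $J$. Recall that $\sup_J|f|\le C\|f\|_m$ and $\|fg\|_m\le C\|f\|_m\|g\|_m$.

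Let $\mathcal P$ be the class of processes such that, for all $s,t$,
$$EX^4(t)\le M,\qquad E(X(t)-X(s))^4\le M|t-s|^{4H},\qquad|\gamma(t,t)-\gamma(s,s)|\le M|t-s|,\tag{1}$$
$$\lambda_1-\lambda_2\ge1/M,\qquad\phi\in C^{m+2}[0,1],\qquad\max_{k\le m+2}\|\phi^{(k)}\|_\infty\le M.\tag{2}$$
The constant $M$ is fixed, and large enough for $\mathcal P$ to contain the examples below. Since
$$2[\gamma(t,s)-\gamma(t,t)]=\gamma(s,s)-\gamma(t,t)-E(X(t)-X(s))^2,$$
for $H\ge1/2$ we have $|\gamma(t,s)-\gamma(t,t)|\le C|t-s|$. This is condition (18) of Boente and Fraiman (2000).

A *smoother* is a nonzero linear map $S:C[0,1]\to C[0,1]$. It is *positive* if $f\ge0$ implies $Sf\ge0$. This covers nonnegative kernels with location-dependent bandwidths, Nadaraya–Watson weights, beta kernels and Bernstein polynomials. We denote by $\hat\phi_S$ any unit eigenfunction for the largest eigenvalue $\hat\lambda$ of
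$$\frac1n\sum_{i=1}^nSX_i\otimes SX_i,\tag{3}$$
and set $\hat\phi_S=0$ if this operator vanishes. The raw estimate is $\hat\phi=\hat\phi_I$.

For a probability density $K$ and $h>0$, let
$$S_hf(t)=\int K(z)f(t-hz)\,dz,$$
where $f$ is continued by $f(0)$ to the left of $0$ and by $f(1)$ to the right of $1$. Then $\hat\phi_{S_h}$ is the estimate of Boente and Fraiman. We write $R_h$ for the same convolution when $f$ is continued by even reflection at the endpoints.

The letters $c,C$ denote positive constants. They may depend on $H,m,J,M,K$, on the fixed examples and on a probability level $\varepsilon$, but never on $n$, $h$ or $S$.

## 3. Smoothing in the presence of rough components

### 3.1. Roughness properties

Fix an even integer $L$ with $L^{1-H}\ge5$, and define
$$W(t)=\sum_{l\ge1}L^{-lH}\big(1-\cos2\pi L^lt\big).$$
This function is even and has period $1/2$. It satisfies
$$|W(t)-W(s)|\le C|t-s|^H,\qquad W(t)\ge c|t|^H\quad\text{for }|t|\le1/(2L).\tag{4}$$
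For the first inequality, split the series at $L^l\approx1/|t-s|$. For the second, keep only the term with $1/(2L)<L^l|t|\le1/2$.

Let $\delta=L^{-k}/2$ and $\Delta f(x)=f(x+\delta)-f(x)$. The terms of $W$ with $l>k$ have period $\delta$. Those with $l<k$ contribute to $\Delta^mW$ at most $2^{m-1}\pi L^{-k}\sum_{l<k}L^{l(1-H)}$ in absolute value. By the choice of $L$,
$$\big|\Delta^mW(x)+(-2)^mL^{-kH}\cos2\pi L^kx\big|\le2^{m-1}L^{-kH}.\tag{5}$$
In particular, $W$ is not Lipschitz on any interval.

We call $G:[0,1]\to\mathbb R^2$ a *rough pair* if it has the following two properties:

* $G(t)=F(t,W(t))$, where $F$ is of class $C^2$ on $[0,1]\times[0,\max W]$;
* for every $b\ne0$, the function $b\cdot\partial_2F(t,W(t))$ is not identically zero on $J$.

The first lemma shows that averaging with a small variance cannot make a combination of a rough pair smooth. It assumes nothing about the shape of the weights.

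**Lemma 1.** *Let $G$ be a rough pair. There exist $c,\varepsilon_0>0$ with the following property. Let $Tf(x)=\int f\,d\kappa_x$, where $(\kappa_x)_{x\in J}$ is a measurable family of probability measures on $[0,1]$. Assume that, for some function $a$ on $J$ and some $0<\eta\le\varepsilon_0$,*
$$\|a-\mathrm{id}\|_1\le\varepsilon_0,\qquad\int_J\int(t-a(x))^2\,\kappa_x(dt)\,dx\le\eta .$$
*Then, for all $b\in\mathbb R^2$,*
$$\big\|(T(b\cdot G))^{(m)}\big\|_{L^2(J)}\ge c\,|b|\,\eta^{(H-m)/2}.$$

**Proof.** Take $|b|=1$, and put $f=b\cdot G$ and $A(t)=b\cdot\partial_2F(t,W(t))$. The function $f$ is Hölder of index $H$, uniformly in $b$. By compactness, $\|A\|_{L^2(J)}\ge c$.

Let $\delta=L^{-k}/2$ and $J_\delta=\{x\in J:x+m\delta\in J\}=[x_0,x_1]$. Taylor's formula and (4) give
$$\Delta^mf=A\,\Delta^mW+O(\delta+\delta^{2H}).$$
By the Riemann–Lebesgue lemma, the $L^2(J_\delta)$ norm of $A(x)\cos2\pi L^kx$ tends to $\|A\|_{L^2(J)}/\sqrt2$, uniformly in $b$. Since $1/\sqrt2>1/2$, (5) yields $c_1>0$ and $k_0$ such that
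$$\|\Delta^mf\|_{L^2(J_\delta)}\ge c_1\delta^H\quad\text{for }k\ge k_0.\tag{6}$$

We next pass from $f$ to $f\circ a$. We have $\sup_J|a(x)-x|\le C\varepsilon_0$, so all arguments below lie in $[0,1]$ when $\varepsilon_0$ is small and $k_0$ is large. The continuous function $\rho=(\Delta^mf)^2$ is bounded by $C\delta^{2H}$, and
$$\int_{J_\delta}(\rho\circ a)\,a'=\int_{a(x_0)}^{a(x_1)}\rho .$$
Hence $\int_{J_\delta}\rho\circ a=\int_{J_\delta}\rho+O(\varepsilon_0\delta^{2H})$.

Let $r(x)=\int_x^{x+m\delta}|a'-1|$. Then $|a(x+i\delta)-a(x)-i\delta|\le r(x)$ for $0\le i\le m$, and $\|r\|_{L^2(J_\delta)}\le m\delta\varepsilon_0$. By Hölder continuity and Jensen's inequality,
$$\|\Delta^m(f\circ a)-(\Delta^mf)\circ a\|_{L^2(J_\delta)}\le C(\varepsilon_0\delta)^H.$$
For small $\varepsilon_0$, these estimates and (6) give $\|\Delta^m(f\circ a)\|_{L^2(J_\delta)}\ge c_1\delta^H/2$.

Jensen's inequality also gives $\|Tf-f\circ a\|_{L^2(J)}\le C\eta^{H/2}$. Therefore
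$$\|\Delta^mTf\|_{L^2(J_\delta)}\ge c_1\delta^H/2-C\eta^{H/2}.$$
Choose a constant $\Lambda$ so that the right-hand side is at least $c_1\delta^H/4$ whenever $\delta\ge\Lambda\sqrt\eta$. Take $k$ with $\Lambda\sqrt\eta\le\delta<L\Lambda\sqrt\eta$. After decreasing $\varepsilon_0$, we have $k\ge k_0$. The result follows from $\|\Delta^mu\|_{L^2(J_\delta)}\le\delta^m\|u^{(m)}\|_{L^2(J)}$. □

### 3.2. Leakage between components

Consider a process
$$X=\xi\phi+\zeta\cdot G,\tag{7}$$
where $\phi$ and $G$ are fixed continuous functions and $(\xi,\zeta)\in\mathbb R\times\mathbb R^2$ is standard normal. Write $(\xi_i,\zeta_i)$ for the coefficients of $X_i$, and put
$$B=\frac1n\sum_i\zeta_i\zeta_i^{\top},\qquad y=(y_1,y_2)^\top=B^{-1}\frac1n\sum_i\xi_i\zeta_i .$$
Given the $\zeta_i$, the vector $\sqrt n\,y$ is $N(0,B^{-1})$. Moreover, $B\to I$, $(B^{-1})_{kk}\ge1/B_{kk}$ and $EB_{kk}=1$. It follows that
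$$\text{the variables }\sqrt n\,y_k\ (n\ge3,\ k=1,2)\text{ are tight and have densities bounded by }1.\tag{8}$$

The next lemma bounds from below the amount of $G$ that enters the estimate.

**Lemma 2.** *For each $\varepsilon>0$ there is an event of probability at least $1-\varepsilon$ on which the following holds simultaneously for all smoothers such that $S\phi\ne0$ and $\|Sf\|\le\|f\|_\infty$ for all $f$. One can write*
$$\hat\phi_S=\alpha S\phi+S(b\cdot G),\qquad|\alpha|\le C\|S\phi\|^{-2},\qquad|b|\ge c\,\big|\,\|S\phi\|^2y+\beta\,\big|,$$
*where $\beta=\langle SG,S\phi\rangle\in\mathbb R^2$.*

**Proof.** Let $\Sigma$ be the sample second moment matrix of the $(\xi_i,\zeta_i)$. It is a.s. positive definite and tends to the identity. So, for a constant $C_0$, its eigenvalues lie in $[1/C_0,C_0]$ with probability at least $1-\varepsilon$, for every $n\ge3$.

On this event, $|y|\le C$ and $\hat\lambda\le C$. The operator (3) dominates $C_0^{-1}S\phi\otimes S\phi$, so that $\hat\lambda\ge\|S\phi\|^2/C_0$.

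Put $p=\langle S\phi,\hat\phi_S\rangle$ and $q=\langle SG,\hat\phi_S\rangle$. The eigenvalue equation gives the stated representation with
$$\binom{\alpha}{b}=\hat\lambda^{-1}\Sigma\binom{p}{q},$$
which proves the bound on $\alpha$. The last two coordinates of this identity read $\hat\lambda B^{-1}b=py+q$. Substituting the representation into $p$ and $q$, we get
$$\hat\lambda B^{-1}b=\alpha\big(\|S\phi\|^2y+\beta\big)+(\beta\cdot b)\,y+\langle SG,S(b\cdot G)\rangle .$$
Thus $r=\big|\|S\phi\|^2y+\beta\big|$ satisfies $|\alpha|r\le C|b|$. We also have $r\le C$ and $1=\|\hat\phi_S\|\le C(|\alpha|+|b|)$. Hence $r\le C(|\alpha|r+|b|r)\le C|b|$. □

When $G$ is orthogonal to $\phi$, the vector $\beta$ measures the orthogonality lost by smoothing.

## 4. Asymptotic results

### 4.1. Lower bounds

We begin with an explicit example. Let $\Theta(t)=2\pi t+W(t)$, and let $X^\circ$ be the process (7) with
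$$\phi\equiv1,\qquad G=(\sin\Theta,\cos\Theta).$$
Its covariance is $1+\cos(\Theta(t)-\Theta(s))$. Since $G(t+1/2)=-G(t)$, we have $\int_0^1G=0$. The nonzero eigenvalues are therefore $1$, with eigenfunction $1$, and two positive numbers whose sum is $1$. The variance is constant, and (4) shows that $X^\circ\in\mathcal P$.

**Theorem 1.** *Let the data be copies of $X^\circ$, and let $K$ be any probability density with finite second moment. For each $\varepsilon>0$ there exist $c,h_0>0$ such that, for every $n\ge3$, with probability at least $1-\varepsilon$,*
$$d_m(\hat\phi_{S_h},\phi)\ge c\,h^{H-m}\big(h^{1+H}+n^{-1/2}\big)\quad\text{for all }0<h\le h_0.\tag{9}$$
*In particular:*

(a) *If $m\le1+2H$, then on the same event*
$$\inf_{h\le h_0}d_m(\hat\phi_{S_h},\phi)\ge c\,n^{-(1+2H-m)/(2+2H)}.$$

(b) *If $m>1+2H$, the error tends to infinity in probability for any bandwidths, random or not, that tend to zero in probability.*

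**Proof.** The function $\Theta$ is continuous and not constant on $J$. Hence $b_1\cos\Theta-b_2\sin\Theta$ cannot vanish on $J$ unless $b=0$, and $G$ is a rough pair.

Apply Lemma 1 to $S_h$, with $a(x)=x$ and $\eta=h^2\int z^2K(z)\,dz$. Since $S_h1=1$, Lemma 2 shows that, with probability at least $1-\varepsilon/2$,
$$d_m(\hat\phi_{S_h},1)\ge\big\|\hat\phi_{S_h}^{(m)}\big\|_{L^2(J)}\ge c\,h^{H-m}|y+\beta|\tag{10}$$
for all small $h$. Here
$$\beta=\int K(z)D(hz)\,dz,\qquad D(u)=\int_0^1G(t-u)\,dt,$$
with $G$ continued by its common endpoint value $G(0)=G(1)=(0,1)$.

As $\int_0^1G=0$, for $0\le u\le1$ we have
$$D(u)=\int_{1-u}^1(G(0)-G),\qquad D(-u)=\int_0^u(G(0)-G).$$
At distance $s$ from either endpoint, $\Theta$ equals $W(s)\pm2\pi s$ modulo $2\pi$. For small $s$, (4) and $H<1$ give $\sin\Theta\ge cs^H$ and $0\le1-\cos\Theta\le Cs^{2H}$. Since $D$ is bounded, for all real $u$,
$$D_1(u)\le-c|u|^{1+H}+Cu^2,\qquad|D_2(u)|\le C|u|^{\min(1+2H,2)}.$$
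Consequently, $|\beta_1|\ge ch^{1+H}$ for small $h$, and $\beta_2/\beta_1\to0$ as $h\to0$.

It remains to rule out cancellation between $y$ and $\beta$. By (8), there is $0<\theta<1$ such that
$$|y_2|\ge\theta\big(|y_1|+n^{-1/2}\big)$$
with probability at least $1-\varepsilon/2$. Choose $h_0$ so that $|\beta_2|\le\theta|\beta_1|/2$ for $h\le h_0$. With $r=|y+\beta|$, we have $|\beta_1|\le r+|y_1|$ and
$$\theta\big(|y_1|+n^{-1/2}\big)\le r+|\beta_2|\le r+\tfrac\theta2(r+|y_1|).$$
Thus $|y_1|+n^{-1/2}\le Cr$, and so $|\beta_1|+n^{-1/2}\le Cr$. Together with (10), this proves (9).

For (a), use $u+v\ge u^wv^{1-w}$ with $u=h^{1+H}$, $v=n^{-1/2}$ and $w=(m-H)/(1+H)$. For (b), the right-hand side of (9) is at least $ch^{1+2H-m}$. □

**Remark 1.** The term $h^{1+H}$ is created at the endpoints, but the PCA carries it into every interior interval. Some restriction such as $h\le h_0$ is needed in this example, since infinite smoothing returns a constant. When $H=1/2$, (9) also shows that the first derivative diverges if $nh\to0$. That is the bandwidth condition under which Boente and Fraiman derive their limit law from (18).

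One might hope to remove the leakage by changing the boundary rule, the kernel or the local bandwidth. The next theorem limits what all such changes can achieve.

**Theorem 2.** *There are nine Gaussian processes in $\mathcal P$, each with a first eigenfunction that is a polynomial of degree at most two, with the following property. For each $\varepsilon>0$ there is $c>0$ such that, for every $n\ge3$ and every non-random positive smoother $S$, at least one of the nine satisfies*
$$P\Big(d_m(\hat\phi_S,\phi)\ge c\min\{1,n^{-(2+H-m)/4}\}\Big)\ge1-\varepsilon .$$
*In particular, if $m\ge3$, no sequence of such smoothers is consistent in $d_m$ for all nine processes.*

**Proof.** *Step 1: the processes.* Five of them are $X=\xi p$, with $\xi$ standard normal and
$$p\in\{1,\ t,\ 1-t,\ t^2,\ 1-t^2\}.$$

For the other four, let $\ell(t)=t-1/2$ and $\sigma=12^{-1/2}$, and consider the two pairs
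$$(p,\psi)=(\ell^2-\sigma^2,\ 1),\qquad(p,\psi)=(\sigma+\ell,\ \sigma-\ell).\tag{11}$$
In each pair, $\langle p,\psi\rangle=0$ and $p$ changes sign. Put $\phi=p/\|p\|$ and, for either choice of sign,
$$g_1=\psi\pm\big(W-\langle W,\phi\rangle\phi\big),\qquad g_2=(Q-g_1^2)^{1/2}.$$

The smooth function $Q$ is chosen so that $\langle g_2,\phi\rangle=0$. Start with a constant $Q_0$ that strictly exceeds $g_1^2$ when $W(t)$ is replaced by any number in $[0,\max W]$. If the resulting inner product is not zero, take a smooth bump $\chi\ge0$ supported where $\phi$ has the opposite sign. The intermediate value theorem then gives $\theta>0$ for which $Q=Q_0+\theta\chi$ works.

Let $G=\tau(g_1,g_2)$, with $\tau^2\int Q=1/2$, and define $X$ by (7). Then $G$ is orthogonal to $\phi$, so $\lambda_1=1$ and $\lambda_2\le1/2$. The variance $\phi^2+\tau^2Q$ is smooth, and so $X\in\mathcal P$.

Moreover, $G$ is a rough pair. Indeed, $b\cdot\partial_2F=\pm\tau(b_1-b_2g_1/g_2)$. If this vanished on $J$ for some $b\ne0$, then $g_1$ would be a constant multiple of $\sqrt Q$ on $J$. This would make $W$ smooth there, contradicting (5).

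*Step 2: $S$ must nearly reproduce quadratics.* Positivity gives $|Sf|\le\|f\|_\infty S1$. Rescaling $S$ does not change $\hat\phi_S$, so we may assume that $\|S1\|=1$. Then $\|Sf\|\le\|f\|_\infty$. Put
$$r_n=\min\{1,n^{-(2+H-m)/4}\},\qquad e=c_*r_n,$$
where $c_*$ is a small constant to be chosen. No other constant below depends on $c_*$.

For $X=\xi p$, the estimate is a.s. $\pm Sp/\|Sp\|$, or $0$ if $Sp=0$. If one of these five errors is at least $e$, we are done. Otherwise, for each of the five polynomials,
$$\|Sp-\mu_pp\|_m\le Ce,\qquad\mu_p=\pm\|Sp\|/\|p\|.$$
Since $S1\ge0$, we have $\mu_1=1$. By linearity,
$$\|1-\mu_tt-\mu_{1-t}(1-t)\|_m\le Ce,$$
and hence $\mu_t=1+O(e)$. The same argument applies to $t^2$. Thus
$$\|Sp-p\|_m\le Ce\quad\text{for }p=1,t,t^2.\tag{12}$$

For small $c_*$, it follows that $S1\ge1/2$ on $J$ and $\|1/S1-1\|_m\le Ce$. On $J$, define $Tf=Sf/S1$. By the Riesz representation theorem, $T$ has the form required in Lemma 1. Let
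$$a=T(t),\qquad v=T(t^2)-a^2,\qquad\eta_0=\int_Jv.$$
Then $v(x)$ is the variance of $\kappa_x$, and (12) gives
$$\|a-\mathrm{id}\|_m\le Ce,\qquad0\le\eta_0\le Ce,\qquad\|Tf\|_m\le C\|Sf\|_m.\tag{13}$$

*Step 3: averaging forces a loss of orthogonality.* The function $S1\cdot S(\ell^2)-(S\ell)^2$ is nonnegative on $[0,1]$, by the Cauchy–Schwarz inequality. On $J$ it equals $(S1)^2v$. Therefore
$$\frac{\eta_0}4\le\langle S1,S(\ell^2)\rangle-\|S\ell\|^2=\langle S(\ell^2-\sigma^2),S1\rangle+\langle S(\sigma+\ell),S(\sigma-\ell)\rangle .$$
One of the pairs (11) thus has $\langle Sp,S\psi\rangle\ge\eta_0/8$. Since $\psi$ is the average of the two versions of $g_1$, one choice of sign gives $|\beta_1|\ge c\eta_0$. We work with that process from now on.

By (12), $c\le\|S\phi\|\le C$. By (8), for a suitable $c$,
$$P\big(|\sqrt n\,y_1+x|\ge c(1+|x|)\big)\ge1-\varepsilon/2\quad\text{for all real }x.$$
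Here tightness handles large $|x|$, and the density bound handles the rest. Take $x=\sqrt n\,\beta_1/\|S\phi\|^2$ and apply Lemma 2. With probability at least $1-\varepsilon$,
$$\hat\phi_S=\alpha S\phi+S(b\cdot G),\qquad|\alpha|\le C,\qquad|b|\ge cs,\quad\text{where }s=\eta_0+n^{-1/2}.\tag{14}$$

*Step 4: conclusion.* Let $\eta=\eta_0+c_*n^{-1/2}$, so that $0<\eta\le\min\{s,Cc_*\}$. For small $c_*$, Lemma 1 and (13) give
$$\|S(b\cdot G)\|_m\ge c|b|\eta^{(H-m)/2}.\tag{15}$$

Write $d=d_m(\hat\phi_S,\phi)$, which we may suppose finite, and choose the sign of $\hat\phi_S$ so that $d=\|\hat\phi_S-\phi\|_m$. By (12) and (14),
$$\|S(b\cdot G)-(1-\alpha)\phi\|_m\le C(d+e).$$
Taking $L^2(J)$ norms shows that $|1-\alpha|\le C(|b|+d+e)$. Hence
$$\|S(b\cdot G)\|_m\le C(|b|+d+e).$$
Compare this with (15). Since $\eta\le Cc_*$ and $H<m$, the term $C|b|$ is absorbed when $c_*$ is small. We obtain
$$d+e\ge c|b|\eta^{(H-m)/2}\ge c\,s^{(2+H-m)/2}\ge c_2r_n.$$
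The last inequality uses $s\ge n^{-1/2}$ if $m\le2$, and $s\le2$ if $m\ge3$. Choosing $c_*\le c_2/2$ gives $d\ge e$.

For the final assertion, one of the nine processes must satisfy the bound for infinitely many $n$. □

For comparison, the usual two-point argument (Tsybakov, 2009, Chapter 2) gives the following bound for arbitrary estimates.

**Theorem 3.** *There is $c>0$ such that, for all large $n$ and every estimate $T_n$,*
$$\sup_{X\in\mathcal P}P\big(d_m(T_n,\phi)\ge c\,n^{-1/(m+2-H)}\big)\ge3/8 .$$

**Proof.** Take $\omega=2\pi\lceil n^{1/(2(m+2-H))}\rceil$, $f=\sqrt2\cos\omega t$ and $g=\sqrt2\sin\omega t$. Let $\theta_n=\omega^{-H}n^{-1/2}/2$, which has exact order $\omega^{-m-2}$. For $\theta\in\{0,\theta_n\}$, consider (7) with
$$\phi_\theta=\cos\theta+f\sin\theta,\qquad G_\theta=\omega^{-H}\big(f\cos\theta-\sin\theta,\ g\big).$$
The nonzero eigenvalues are $1,\mu,\mu$, with $\mu=\omega^{-2H}$. The derivatives of $\phi_\theta$ up to order $m+2$ are bounded, as is the Hölder constant of $G_\theta$. The variance has derivative $O(\theta\omega)$. Hence both processes belong to $\mathcal P$.

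The Kullback–Leibler divergence between the two sample distributions is
$$n\sin^2\theta_n\,\frac{(1-\mu)^2}{2\mu}\le\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. On the other hand, $d_m(\phi_0,\phi_{\theta_n})\ge c\theta_n\omega^m\ge c\omega^{-2}$. The triangle inequality for $d_m$ completes the proof. □

### 4.2. Attainable rates

We now show that all three lower bounds are sharp, and that positivity cannot be dropped from Theorem 2. Let $\Pi_N$ be the orthogonal projection of $L^2[0,1]$ onto the polynomials of degree at most $N$.

**Theorem 4.** *Let $K\in C^m(\mathbb R)$ be a symmetric probability density supported in $[-1,1]$. Let $h=h_n\to0$ be non-random, and put $N=\lceil1/h\rceil$. Then, uniformly over $\mathcal P$:*

(a) $d_m(\hat\phi_{S_h},\phi)=O_P\big(h^{H-m}(h^{1+H}+n^{-1/2})\big)$.

(b) $d_m(\hat\phi_{R_h},\phi)=O_P\big(h^{H-m}(h^2+n^{-1/2})\big)$.

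(c) *Both $d_m(R_h\hat\phi,\phi)$ and $d_m(\hat\phi_{\Pi_N},\phi)$ are* $O_P\big(h^2+h^{H-m}n^{-1/2}\big)$.

**Proof.** *Step 1: the smoothers.* For $S\in\{S_h,R_h,\Pi_N\}$ and small $h$, we claim that
$$E\|SX\|_m^4\le Ch^{4(H-m)},\qquad E\|SX-X\|^4\le Ch^{4H},\qquad\|S\phi-\phi\|_m\le Ch^2.\tag{16}$$
For the two convolutions, this follows from (1), (2), Taylor's formula and Minkowski's inequality, using
$$(SX)^{(k)}(t)=h^{-k}\int K^{(k)}(z)\,[X(t-hz)-X(t)]\,dz,\qquad1\le k\le m.$$

For $\Pi_N$ we use the Jackson and interior Bernstein inequalities (see DeVore and Lorentz, 1993). For fixed $k$, $N\ge k$ and polynomials $p$ of degree at most $N$, they state that
$$\|f-\Pi_Nf\|\le CN^{-k}\|f^{(k)}\|,\qquad\|p^{(k)}\|_{L^2(J)}\le CN^k\|p\|.$$
The first gives $\|\phi-\Pi_N\phi\|\le CN^{-m-2}$. Applied to $f=R_{1/N}X$ with $k=1$, it also gives $E\|X-\Pi_NX\|^4\le CN^{-4H}$. The other two bounds in (16) follow by splitting $\Pi_NX$ and $\phi-\Pi_N\phi$ into dyadic blocks of degrees, and applying the second inequality to each block.

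*Step 2: the scores.* Let $U$ be the operator applied before the PCA, and put
$$Y=\langle UX,U\phi\rangle-\langle X,\phi\rangle .$$
We claim that $(EY^2)^{1/2}\le CD_U$, where
$$D_I=0,\qquad D_{\Pi_N}=h^{m+2},\qquad D_{R_h}=h^2,\qquad D_{S_h}=h^{1+H}.$$
For $\Pi_N$, this holds because $Y=-\langle X,\phi-\Pi_N\phi\rangle$.

For either convolution, $U\phi-\phi$ is $O(h)$ within distance $h$ of the endpoints and $O(h^2)$ elsewhere. Hence
$$\int_0^1|U\phi-\phi|\le Ch^2,\tag{17}$$
and $\langle UX,U\phi-\phi\rangle$ is $O(h^2)$ in $L^2(P)$. Since $R_h$ is self-adjoint, so is $\langle R_hX-X,\phi\rangle=\langle X,R_h\phi-\phi\rangle$. Finally, $S_hX-R_hX$ vanishes on $[h,1-h]$ and is pointwise $O(h^H)$ in $L^2(P)$ elsewhere. This proves the claim.

*Step 3: the Gram matrix.* Give $\mathbb R^n$ the norm $|x|_n^2=n^{-1}\sum x_i^2$. Write $\lambda=\lambda_1$, $\xi_i=\langle X_i,\phi\rangle$ and $\delta_n=D_U+n^{-1/2}$.

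The matrix $\mathbf A=(n^{-1}\langle UX_i,UX_k\rangle)_{i,k}$ has the same nonzero eigenvalues as $n^{-1}\sum UX_i\otimes UX_i$. By (1) and (16), this operator converges to $\Gamma$ in Hilbert–Schmidt norm, in probability. So, with probability tending to one, $\hat\lambda$ is simple and the other eigenvalues of $\mathbf A$ are at most $\lambda-1/(2M)$. Let $w$ be the eigenvector for $\hat\lambda$, with $|w|_n=1$.

The function $V=n^{-1}\sum\xi_kUX_k-\lambda U\phi$ has mean zero, and $\|V\|=O_P(n^{-1/2})$. Moreover,
$$(\mathbf A\xi)_i-\lambda\xi_i=\lambda Y_i+\langle UX_i,V\rangle ,$$
so that $|(\mathbf A-\lambda)\xi|_n=O_P(\delta_n)$. The part of $\xi$ orthogonal to $w$ therefore has norm $O_P(\delta_n)$. Since $|\xi|_n^2=\lambda+O_P(n^{-1/2})$, a suitable sign of $w$ gives $|\xi-\sqrt\lambda\,w|_n=O_P(\delta_n)$. Projecting $(\mathbf A-\lambda)\xi$ on $w$ then yields $\hat\lambda-\lambda=O_P(\delta_n)$. Thus
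$$\hat\lambda^{-1/2}w=\xi/\lambda+r,\qquad|r|_n=O_P(\delta_n).$$

*Step 4: conclusion.* Up to sign, each of the four estimates equals $n^{-1}\sum\hat\lambda^{-1/2}w_iSX_i$. Here $S=U$, except for $R_h\hat\phi$, where $U=I$ and $S=R_h$. The error is
$$(S\phi-\phi)+\frac1\lambda\Big(\frac1n\sum_i\xi_iSX_i-\lambda S\phi\Big)+\frac1n\sum_ir_iSX_i .$$
We bound the three terms in $\|\cdot\|_m$ using (16). The first is $O(h^2)$. The second is a centered average with second moment at most $Cn^{-1}E(\xi_1^2\|SX_1\|_m^2)$, so it is $O_P(h^{H-m}n^{-1/2})$. The third is $O_P(h^{H-m}\delta_n)$, by the Cauchy–Schwarz inequality. Inserting the values of $D_U$ gives (a)–(c). All the bounds depend on the process only through (1) and (2). □

**Remark 2.** The three lower bounds are attained as follows.

* If $m<1+2H$, taking $h=n^{-1/(2+2H)}$ in (a) gives the rate of Theorem 1.
* If $m\le2$, taking $h=n^{-1/4}$ in (b) gives the rate of Theorem 2. Convolution with reflection is thus rate optimal among non-random positive smoothers.
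* For every $m$, taking $h=n^{-1/(2(m+2-H))}$ in (c) gives the rate of Theorem 3.

The second rate is always slower than the third, since $(2-x)/4<1/(2+x)$ for $x=m-H>0$. Setting $H=1/2$ gives the table in the Introduction.

**Remark 3.** The estimate $R_h\hat\phi$ takes its weights from the unsmoothed Gram matrix and smooths only the final linear combination. This separation is also used by Benko et al. (2009).

Orthogonality can be recovered without changing the rate. Suppose that the first $k$ eigenvalues are positive and simple, with eigenfunctions $\phi_1,\dots,\phi_k\in C^{m+2}[0,1]$. The proof of (c) applies to each raw eigenfunction $\hat\phi_j$, since it only uses separation from the rest of the spectrum. Root-$n$ consistency in $L^2$ and (17) show that the Gram matrix of $R_h\hat\phi_1,\dots,R_h\hat\phi_k$ is $I+O_P(h^2+n^{-1/2})$. With the last bandwidth of Remark 2, Gram–Schmidt orthonormalization therefore changes each function by $O_P(h^2+n^{-1/2})$ in $\|\cdot\|_m$.

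**Remark 4.** Theorems 1 and 2 rely on a smooth leading component being followed by rough ones, which condition (18) of Boente and Fraiman allows. They make no claim about smaller classes, such as covariances that are smooth off the diagonal. Theorem 1 covers arbitrary bandwidth selectors with values in $(0,h_0]$, whereas in Theorem 2 the smoother may depend on $n$ but not on the sample.
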